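# Online variance minimization without the Golden–Thompson inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Matrix Hedge algorithm, which maintains a density matrix and is charged its expected variance in each trial. The main theorem of Warmuth and Kuzmin (2012) says that this algorithm satisfies exactly the loss bound of the Hedge algorithm for experts. We prove this theorem, with the same constants and for every learning rate, from the spectral theorem and one-variable calculus. No trace inequality, product formula or derivative of a matrix function is used. The proof reads one matrix update as an ordinary Hedge update whose experts are pairs of an old and a new eigenvector. The losses of these experts can leave the unit interval, and a two-line convexity lemma shows that this does no harm. We also give a short proof of the companion bound for the probability simplex.

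**Keywords** Online learning · Hedge algorithm · Matrix multiplicative weights · Density matrix · Quantum relative entropy

## 1 Introduction

In the expert setting, the Hedge algorithm (Littlestone and Warmuth 1994; Freund and Schapire 1997) holds a probability vector $w$ and receives losses $l_i\in[0,1]$. It multiplies each $w_i$ by $e^{-\eta l_i}$ and renormalizes. Its analysis rests on one estimate of the normalization factor:

$$\sum_i w_i e^{-\eta l_i}\le 1-(1-e^{-\eta})\,w\cdot l. \tag{1.1}$$

This holds because $G(z)=\sum_i w_i z^{l_i}$ is concave, so that $G(e^{-\eta})$ lies below the tangent at $z=1$.

In online variance minimization over the unit sphere, the probability vector is replaced by a density matrix $W_{t-1}$ and the loss vector by a covariance matrix $0\preceq C_t\preceq rI$. Matrix Hedge chooses $W_t$ proportional to $\exp(\log W_{t-1}-\eta C_t)$. Warmuth and Kuzmin (2012, Theorem 3.1) proved that for every density matrix $U$,

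$$\sum_{t=1}^T \operatorname{tr}(W_{t-1}C_t)\le\frac{r\big(\Delta(U,W_0)-\Delta(U,W_T)\big)+\eta r\sum_{t=1}^T\operatorname{tr}(UC_t)}{1-e^{-\eta r}},$$

where $\Delta$ is the quantum relative entropy. All the difficulty lies in the matrix form of (1.1): for $0\preceq C\preceq I$,

$$\operatorname{tr}\exp(\log W-\eta C)\le 1-(1-e^{-\eta})\operatorname{tr}(WC). \tag{1.2}$$

In this paper we show that the tangent argument for (1.1) also proves (1.2).

### 1.1 Pointwise versus average range conditions

Let $A=\log W$ and $B=A-\eta C$. We introduce one expert for each pair consisting of an eigenvector of $A$ and an eigenvector of $B$. Its loss $x$ is the difference of the two eigenvalues divided by $\eta$. With suitable weights on these experts, the two sides of (1.2) are equal to the two sides of (1.1).

The range condition $x\in[0,1]$ can be written as $x^2-x\le 0$. It may fail for individual experts. However, $C^2-C\preceq0$ implies that it holds on average, both before and after the update. These two averages give the sign of $G''$ at $z=1$ and at $z=e^{-\eta}$. That is enough, because $z^2G''(z)$ is convex *for arbitrary real losses*.

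### 1.2 Relation to previous work

Warmuth and Kuzmin follow Tsuda et al. (2005) in deriving (1.2) from three facts. The first is the inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ of Golden (1965) and Thompson (1965). The other two are a chord bound for the matrix exponential and a monotonicity property of the trace. Arora and Kale (2007), who found the algorithm independently, also use Golden–Thompson. It remains the standard tool (Hazan et al. 2012; Gong et al. 2025; Takahashi and Watanabe 2026; Sakaue 2026).

These proofs are short only when that inequality is taken as given. Its textbook proof combines the Lie product formula with an inequality for powers of matrix products (Bhatia 1997). Other proofs use pinching on tensor powers or complex interpolation (Sutter et al. 2017), or a noncommutative binomial inequality (Kumar and Meka 2026).

A second line of work differentiates the potential (Nesterov 2007; Li and Cevher 2017; Carmon et al. 2019). This route can also be made to give (1.2), by showing that $Z(s)=\operatorname{tr}e^{A-sC}$ satisfies $Z''\le -Z'$. It requires a formula for the derivative of the matrix exponential in a noncommuting direction, an estimate of the resulting divided differences, and the integration of a differential inequality.

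Our proof has none of these steps. It expands vectors in two fixed orthonormal bases and differentiates scalar powers $z^x$. The only matrix inequality it uses is $C^2\preceq C$, which restates the hypothesis.

Several ingredients are borrowed. Squared inner products between two eigenbases appear in the usual proof of Klein's inequality (Nielsen and Chuang 2000). Our expert weights before and after an update are the distributions that Nussbaum and Szkoła (2009) attach to a pair of quantum states. The closest earlier idea is that of Salazar (2024), who proves uncertainty relations by turning an observable into a random variable on the Nussbaum–Szkoła space, with the same means and no larger variances. Our identities (3.2) are an instance of that construction. Nishiyama and Sason (2020) showed that two moments under each of two distributions suffice for a sharp lower bound on their relative entropy. The use of relative entropy as a measure of progress follows Kivinen and Warmuth (1997) and Warmuth and Kuzmin (2012). What is new, to our knowledge, is the derivation of (1.2) from the convexity of $z^2G''(z)$.

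### 1.3 Outline of the paper

Section 2 treats the probability simplex. Section 3 treats the unit sphere and can be read on its own. The complete proof of the main theorem consists of Lemma 3.1, Lemma 3.2 and the proof of Theorem 3.1. Both theorems carry the same numbers as in Warmuth and Kuzmin (2012). Section 4 concludes.

## 2 Variance minimization over the probability simplex

### 2.1 Definitions and algorithm

A covariance matrix is a real symmetric positive semidefinite $n\times n$ matrix. Logarithms are natural and $0\log0=0$. The relative entropy of two probability vectors is $d(u,w)=\sum_iu_i\log(u_i/w_i)\ge0$.

In trial $t$ the Exponentiated Gradient algorithm pays $w_{t-1}^\top C_tw_{t-1}$. It then moves to the probability vector $w_t$ with

$$w_{t,i}\propto w_{t-1,i}\,e^{-\eta(C_tw_{t-1})_i}. \tag{2.1}$$

We write $L_{\rm alg}$ for its total loss over $T$ trials, and $L_u=\sum_t u^\top C_tu$.

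### 2.2 Proof of relative loss bounds

**Lemma 2.1** *Let $C$ be a covariance matrix whose entries are at most $r/2$ in absolute value. Let $c>0$ and $\eta=\frac{2c}{r(1+c)}$. Suppose that update (2.1) with matrix $C$ takes the positive probability vector $w$ to $w'$. Then for every probability vector $u$,*

$$w^\top Cw-(1+c)\,u^\top Cu\le\frac2\eta\big(d(u,w)-d(u,w')\big).$$

*Proof* Put $g=Cw$ and $V=w^\top Cw$. The Cauchy–Schwarz inequality for the form $C$ gives $g_i^2\le C_{ii}V\le rV/2$.

As in Hoeffding (1963), consider $f(s)=\log\sum_iw_ie^{-sg_i}$. We have $f(0)=0$ and $f'(0)=-V$. Moreover $f''(s)$ is the variance of the $g_i$ under weights proportional to $w_ie^{-sg_i}$, so $f''(s)\le rV/2$. Hence

$$f(\eta)\le-\eta V+\frac{\eta^2rV}{4}=-\frac\eta2\Big(2-\frac c{1+c}\Big)V.$$

Since $C$ is positive semidefinite, $2u^\top Cw\le(1+c)\,u^\top Cu+V/(1+c)$. Therefore

$$d(u,w)-d(u,w')=-\eta\,u^\top Cw-f(\eta)\ge\frac\eta2\big(V-(1+c)\,u^\top Cu\big). \qquad\square$$

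**Theorem 2.1** *Let $n\ge2$ and let $C_1,\dots,C_T$ be covariance matrices whose entries are at most $r/2$ in absolute value. Let $L>0$ and let $u$ be a probability vector with $L_u\le L$. With uniform $w_0$ and $\eta=\frac{2\sqrt{\log n}}{r\sqrt{\log n}+\sqrt{rL}}$,*

$$L_{\rm alg}\le L_u+2\sqrt{rL\log n}+r\log n.$$

*Proof* This is the rate of Lemma 2.1 for $c=\sqrt{r\log n/L}$. Sum the lemma over the trials and use $d(u,w_0)\le\log n$ and $d(u,w_T)\ge0$. The result is $L_{\rm alg}\le L_u+cL+r(1+1/c)\log n$, which is the claim. $\square$

Two points differ from the original. First, the rate printed in the original theorem has an extra factor $\sqrt L$; the rate above is the one its proof produces. Second, the original proof of the per-trial inequality replaces $V$ by its upper bound $r/2$ in a term whose coefficient is negative. The estimate $g_i^2\le rV/2$ avoids that step and gives the same constants.

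## 3 Variance minimization over the unit sphere

### 3.1 Definitions

A real symmetric matrix can be written as $A=\sum_i\alpha_i\,a_ia_i^\top$ with orthonormal eigenvectors $a_i$. Functions act on the eigenvalues: $f(A)=\sum_if(\alpha_i)\,a_ia_i^\top$. In particular, for any matrix $M$,

$$\operatorname{tr}(e^AM)=\sum_ie^{\alpha_i}\,a_i^\top Ma_i.$$

We write $A\preceq B$ if $B-A$ is positive semidefinite. A density matrix is a positive semidefinite matrix of trace one. For density matrices $U$ and $W$ with $W$ invertible, the quantum relative entropy is

$$\Delta(U,W)=\operatorname{tr}(U\log U)-\operatorname{tr}(U\log W).$$

### 3.2 Algorithm and motivation

A density matrix is a mixture of dyads $uu^\top$ of unit vectors, and $\operatorname{tr}(WC)$ is the expected variance $u^\top Cu$ under that mixture. Matrix Hedge starts from an invertible density matrix $W_0$, for example $I/n$. In trial $t$ it pays $\operatorname{tr}(W_{t-1}C_t)$ and sets

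$$W_t=\frac{\exp(\log W_{t-1}-\eta C_t)}{Z_t},\qquad Z_t=\operatorname{tr}\exp(\log W_{t-1}-\eta C_t). \tag{3.1}$$

### 3.3 A concavity lemma for the expert setting

**Lemma 3.1** *Let $G(z)=\sum_km_kz^{x_k}$ be a finite sum with weights $m_k\ge0$ and arbitrary real exponents $x_k$. If $G''\le0$ at two positive points, then $G$ is concave between them.*

*Proof* The function $z^2G''(z)=\sum_km_k(x_k^2-x_k)z^{x_k}$ has second derivative $\sum_km_k(x_k^2-x_k)^2z^{x_k-2}\ge0$. So it is convex, and being nonpositive at the two points, it is nonpositive between them. $\square$

### 3.4 Relative loss bounds for the matrix setting

**Lemma 3.2** *For every invertible density matrix $W$, every symmetric $C$ with $0\preceq C\preceq I$ and every $\eta>0$,*

$$\operatorname{tr}\exp(\log W-\eta C)\le1-(1-e^{-\eta})\operatorname{tr}(WC).$$

*Proof* Take eigendecompositions $A=\log W=\sum_i\alpha_i\,a_ia_i^\top$ and $B=A-\eta C=\sum_j\beta_j\,b_jb_j^\top$. Define

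$$p_{ij}=(a_i\cdot b_j)^2,\qquad x_{ij}=\frac{\alpha_i-\beta_j}{\eta},\qquad G(z)=\sum_{i,j}p_{ij}\,e^{\alpha_i}z^{x_{ij}}.$$

From $C=(A-B)/\eta$ we get $a_i^\top Cb_j=x_{ij}\,(a_i\cdot b_j)$. Thus in the basis $(b_j)$, the coordinates of $Ca_i$ are those of $a_i$ multiplied by $x_{ij}$. Compute $a_i\cdot a_i$, $a_i\cdot Ca_i$ and $Ca_i\cdot Ca_i$ in that basis, and then exchange the roles of the two bases. This gives, for $k=0,1,2$,

$$\sum_jp_{ij}\,x_{ij}^k=a_i^\top C^ka_i,\qquad\sum_ip_{ij}\,x_{ij}^k=b_j^\top C^kb_j. \tag{3.2}$$

At $z=1$ the factor $e^{\alpha_i}z^{x_{ij}}$ equals $e^{\alpha_i}$. Summing over $j$ first, we obtain

$$G(1)=\operatorname{tr}e^A=1,\qquad G'(1)=\operatorname{tr}(e^AC),\qquad G''(1)=\operatorname{tr}\big(e^A(C^2-C)\big).$$

At $z=e^{-\eta}$ the same factor equals $e^{\beta_j}$. Summing over $i$ first, we obtain

$$G(e^{-\eta})=\operatorname{tr}e^B,\qquad e^{-2\eta}\,G''(e^{-\eta})=\operatorname{tr}\big(e^B(C^2-C)\big).$$

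The eigenvalues of $C$ lie in $[0,1]$, so $C^2-C\preceq0$ and both second derivatives are nonpositive. By Lemma 3.1, $G$ is concave on $[e^{-\eta},1]$. Hence $G(e^{-\eta})\le G(1)-(1-e^{-\eta})\,G'(1)$, which is the claim. $\square$

**Theorem 3.1** *Let $r>0$ and let $C_1,\dots,C_T$ be symmetric matrices with $0\preceq C_t\preceq rI$. For every learning rate $\eta>0$, every invertible density matrix $W_0$ and every density matrix $U$, update (3.1) satisfies*

$$\sum_{t=1}^T\operatorname{tr}(W_{t-1}C_t)\le\frac{r\big(\Delta(U,W_0)-\Delta(U,W_T)\big)+\eta r\sum_{t=1}^T\operatorname{tr}(UC_t)}{1-e^{-\eta r}}.$$

*Proof* By (3.1), $\log W_t-\log W_{t-1}=-\eta C_t-(\log Z_t)I$. Therefore

$$\Delta(U,W_{t-1})-\Delta(U,W_t)+\eta\operatorname{tr}(UC_t)=-\log Z_t\ge1-Z_t\ge\frac{1-e^{-\eta r}}{r}\operatorname{tr}(W_{t-1}C_t).$$

The last step is Lemma 3.2 for the matrix $C_t/r$ and the rate $\eta r$. Sum over $t$ and multiply by $r/(1-e^{-\eta r})$. $\square$

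### 3.5 Tuning and remarks

The tuned regret bound follows as in Freund and Schapire (1997) and Warmuth and Kuzmin (2012). We include the calculation for completeness. Let $\tilde C_t=C_t-\lambda_{\min}(C_t)I$.

**Corollary 3.1** *Suppose that $\lambda_{\max}(C_t)-\lambda_{\min}(C_t)\le r$ for all $t$. Let $\tilde L,D>0$ satisfy $\sum_t\operatorname{tr}(U\tilde C_t)\le\tilde L$ and $\Delta(U,W_0)\le D$. With $\eta=\frac1r\log\big(1+\sqrt{2rD/\tilde L}\big)$,*

$$\sum_t\operatorname{tr}(W_{t-1}C_t)-\sum_t\operatorname{tr}(UC_t)\le\sqrt{2r\tilde LD}+r\Delta(U,W_0).$$

*Proof* Replacing $C_t$ by $\tilde C_t$ changes neither the update nor the regret, so we may apply Theorem 3.1 to the $\tilde C_t$.

The term $\Delta(U,W_T)$ can be dropped by Klein's inequality. Indeed, for eigendecompositions $U=\sum_i\mu_iu_iu_i^\top$ and $W_T=\sum_j\nu_jv_jv_j^\top$,

$$\Delta(U,W_T)=\sum_{i,j}(u_i\cdot v_j)^2\mu_i\log\frac{\mu_i}{\nu_j}\ge\sum_{i,j}(u_i\cdot v_j)^2(\mu_i-\nu_j)=0.$$

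Put $s=e^{\eta r}-1=\sqrt{2rD/\tilde L}$. Then

$$\frac1{1-e^{-\eta r}}=1+\frac1s,\qquad\frac{\eta r}{1-e^{-\eta r}}\le\frac{\sinh(\eta r)}{1-e^{-\eta r}}=1+\frac s2.$$

So the regret is at most $r\Delta(U,W_0)+rD/s+s\tilde L/2$, which equals the stated bound. $\square$

The rate printed by Warmuth and Kuzmin lacks the factor $r$ under the root, and agrees with ours for $r=1$. For $W_0=I/n$ we may take $D=\log n$ and $\tilde L=rT$. This gives their regret bound $r\sqrt{2T\log n}+r\log n$.

The losses $x_{ij}$ in Lemma 3.2 really can leave $[0,1]$. Take $\eta=6$, $C=\operatorname{diag}(1,0)$ and $A=\begin{pmatrix}3&4\\4&-3\end{pmatrix}$, shifted by a multiple of $I$ so that $\operatorname{tr}e^A=1$. Before the shift, $A$ has eigenvalues $5,-5$ and $B$ has eigenvalues $1,-7$. We find

$$(p_{ij})=\frac1{10}\begin{pmatrix}9&1\\1&9\end{pmatrix},\qquad(x_{ij})=\begin{pmatrix}2/3&2\\-1&1/3\end{pmatrix}.$$

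Two of the four terms of $G$ are strictly convex, so (1.1) cannot be applied directly. Yet every row and column of $\big(p_{ij}(x_{ij}^2-x_{ij})\big)$ sums to zero, as (3.2) predicts.

The proof also gives slightly more than was stated. The eigenvalue range entered only through the signs of two traces. Theorem 3.1 therefore holds for arbitrary symmetric matrices $C_t$ that satisfy

$$\operatorname{tr}(W_qC_t^2)\le r\operatorname{tr}(W_qC_t)\qquad\text{for }q=t-1\text{ and }q=t.$$

For complex Hermitian matrices the same proof applies with conjugate transposes and $p_{ij}=|a_i^*b_j|^2$.

## 4 Conclusions

We proved the loss bound of Matrix Hedge by the tangent argument that proves it for Hedge. One matrix trial is one expert trial on $n^2$ pairs of eigenvectors. Noncommutativity weakens the range condition on the losses to two averaged conditions, and Lemma 3.1 shows that these suffice.

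We have not treated two extensions given by Warmuth and Kuzmin (2012): the tradeoff between variance and linear loss (their Theorem 2.2) and the updates with general matrix factors (their Theorem C.1). For the largest factor allowed there, $F=I-(1-e^{-\eta})C$, the estimate of the normalization reads $\operatorname{tr}\exp(\log W+\log F)\le\operatorname{tr}(WF)$. This is the Golden–Thompson inequality itself. It would be interesting to know whether a version of Lemma 3.1 in several variables proves it as briefly.
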